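\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\range}{range}
\title{Residual-Energy Certificates through Row Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Li's residual-energy theorem, which certifies worst-case ridge retraining regret from a small subspace regardless of the scale and rank of nuisance features. The proof deletes the nuisance rows, fits the remaining rows, and bounds the error by the loss of that fit on the deleted rows. It needs no block elimination, matrix contraction or estimate of the full optimizer. Under the original hypotheses, the radius in both the search domain and the error bound drops from $(G+a\epsilon)/\kappa$ to $G/\kappa$. Shrinking the same fit toward the candidate gives the exact worst-case error for all values of the four constants. One completion of the square extends the argument to observed anchors and support leakage.
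\end{abstract}

\section{Introduction}
When training features are known only up to intervals, one wants to know how much a fixed predictor could lose against a model retrained on the true table. The worst such loss is a nonconcave maximum over tables and comparators. Searching for it becomes cheaper if the comparators can be confined to a few directions at a known cost.

Near-optimality over all repairs of a table is studied by \citet{zhen}. For ridge regression, the main theorem of \citet[Theorem~3.1]{li} bounds the cost of this confinement. It assumes that some rows lie in the retained subspace and that the others are nearly fitted and weakly coupled to it. The latter rows may be arbitrarily large in the discarded directions.

Why do those large features not matter? Li's proof eliminates them from the normal equations and then bounds the resulting matrices independently of them. Our answer is that they occur only in a nonnegative part of the loss. Deleting that part gives a lower bound on every retrained model, and the minimizer of what remains already lies in the retained subspace.

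Comparing fits before and after deleting rows is classical (Section~\ref{sec:related}). We show that this comparison proves Li's theorem in full (Theorem~\ref{thm:main}). The proof uses only the definitions and one identity in Section~\ref{sec:setting}. The later results determine the optimal constant and recover the two extensions.

\section{Ridge Regret as a Loss Gap}\label{sec:setting}
We follow the notation of \citet{li}. Fix a nonempty compact set $\cX$ of $n\times p$ tables, responses $y$, a diagonal weight matrix $W\succeq0$, a penalty $\lambda>0$ and a candidate $\beta\in\R^p$. Matrix norms are operator norms. The objective, the regret and the worst regret are
\[
 J_X(\theta)=\|W^{1/2}(X\theta-y)\|^2+\lambda\|\theta\|^2,\qquad
 h_\beta(X)=J_X(\beta)-\min J_X,\qquad H^*=\max_{X\in\cX}h_\beta(X).
\]
Write $M_X=X^\top WX+\lambda I$, $g_X=M_X\beta-X^\top Wy$ and $u_X=M_X^{-1}g_X$. A displacement $v$ gains
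\[
 q_X(v):=J_X(\beta)-J_X(\beta-v)=2g_X^\top v-v^\top M_Xv
 =g_X^\top u_X-\|u_X-v\|_{M_X}^2,
\]
where $\|v\|_M^2=v^\top Mv$. The largest gain is $h_\beta(X)=g_X^\top u_X$, so
\begin{equation}\label{eq:gap}
 \|u_X-v\|_{M_X}^2=h_\beta(X)-q_X(v)=J_X(\beta-v)-\min J_X.
\end{equation}
The uniform error of a subspace $S$ and the certification dimension are
\[
 E(S)=\sup_{X\in\cX}\min_{v\in S}\|u_X-v\|_{M_X}^2,\qquad
 d_\eta=\min\{\dim S:E(S)\le\eta\}.
\]

\section{Residual Structure without Elimination}
Let $[Q\ P]$ be an orthogonal matrix in which $Q$ has $r$ columns. Split the rows into a signal set $\cS$ and a nuisance set $\cN$. For each table put
\begin{align*}
 B&=\lambda I+Q^\top X_\cS^\top W_\cS X_\cS Q,&
 A&=W_\cN^{1/2}X_\cN Q,\\
 f&=Q^\top[\lambda\beta+X_\cS^\top W_\cS(X_\cS\beta-y_\cS)],&
 e&=W_\cN^{1/2}(X_\cN\beta-y_\cN).
\end{align*}
Li's hypotheses are that every $X\in\cX$ satisfies
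\begin{gather}
 P^\top\beta=0,\qquad X_\cS P=0,\label{eq:support}\\
 B\succeq\kappa I,\qquad\|f\|\le G,\qquad\|A\|\le a,\qquad\|e\|\le\epsilon,\label{eq:bounds}
\end{gather}
with $\kappa>0$. Nothing is assumed about $X_\cN P$. For a search domain $\cB\subseteq\R^r$, write
\[
 V(\cB)=\sup_{s\in\cB}\max_{X\in\cX}q_X(Qs).
\]

\begin{theorem}[Row-deletion certificate]\label{thm:main}
Assume \eqref{eq:support} and \eqref{eq:bounds}. Put $R_0=G/\kappa$ and $\eta_0=(\epsilon+aR_0)^2$. For every $\eta\ge\eta_0$ and every $\cB$ containing the ball $\|s\|\le R_0$,
\begin{equation}\label{eq:certificate}
 E(\range Q)\le\eta,\qquad d_\eta\le r,\qquad V(\cB)\le H^*\le V(\cB)+\eta.
\end{equation}
\end{theorem}

Li's theorem is the case $\eta=(\epsilon+aR)^2$ with $R=(G+a\epsilon)/\kappa\ge R_0$, where $\cB$ is the ball of radius $R$ or the cube $[-R,R]^r$.

\begin{proof}
Fix $X$ and write $J_X=F+N$, where $N\ge0$ is the loss on the nuisance rows and $F$ is the signal loss plus the penalty. Let $s=B^{-1}f$, so $\|s\|\le R_0$, and let $\theta=\beta-Qs$. The vector
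\[
 \tfrac12\nabla F(\theta)=\lambda\theta+X_\cS^\top W_\cS(X_\cS\theta-y_\cS)
\]
has $Q$-component $f-Bs=0$, and its $P$-component vanishes by \eqref{eq:support}. Thus $\theta$ minimizes the convex function $F$, and $\min J_X\ge F(\theta)$. Therefore
\[
 J_X(\theta)-\min J_X\le N(\theta)=\|e-As\|^2\le(\epsilon+aR_0)^2\le\eta.
\]
By \eqref{eq:gap}, this says both $\|u_X-Qs\|_{M_X}^2\le\eta$ and $h_\beta(X)\le q_X(Qs)+\eta\le V(\cB)+\eta$. Take suprema over $X$. Finally, $V(\cB)\le H^*$ because $q_X\le h_\beta(X)$.
\end{proof}

The simplification comes from the choice of comparison point. Li uses the projection of the full optimizer, which depends on $Z=W_\cN^{1/2}X_\cN P$. That choice requires eliminating the discarded coordinates, proving $Z(\lambda I+Z^\top Z)^{-1}Z^\top\preceq I$, deriving the Schur normal equation, and bounding both its matrix and its right-hand side \citep[Section~3 and Appendix~H.1]{li}. The signal-only fit does not depend on $Z$, and all four steps disappear. Outside $\range Q$, the proof uses no property of $N$ except its sign.

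\subsection{The Exact Worst-Case Constant}
Moving only part of the way from $\beta$ to the signal-only fit trades signal loss against nuisance loss. The best trade gives the optimal bound. With $x_+=\max\{x,0\}$, put
\[
 R_*=\frac{(G-a\epsilon)_+}{\kappa+a^2},\qquad
 \eta_*=\epsilon^2+\frac{G^2}{\kappa}-\frac{(G-a\epsilon)_+^2}{\kappa+a^2}.
\]

\begin{theorem}[Optimal energy constant]\label{thm:sharp}
Theorem~\ref{thm:main} holds with $R_*,\eta_*$ in place of $R_0,\eta_0$. Conversely, for all $\kappa>0$ and $G,a,\epsilon\ge0$, there are $2\times2$ interval tables satisfying \eqref{eq:support} and \eqref{eq:bounds}, with $r=1$, for which $E(\range Q)$ and $H^*-V(\R)$ are arbitrarily close to $\eta_*$.
\end{theorem}
\begin{proof}
Both directions use the scalar quadratic
\[
 \varphi_a(x)=\kappa(R_0-x)^2+(\epsilon+ax)^2
 =\epsilon^2+G^2/\kappa-2(G-a\epsilon)x+(\kappa+a^2)x^2.
\]
Its minimum on $[0,R_0]$ is $\varphi_a(R_*)=\eta_*$. Choose $\tau\in[0,1]$ with $\tau R_0=R_*$, and keep $F,N,s$ from the preceding proof. Since $\beta-Qs$ minimizes $F$ and $s^\top Bs=f^\top s\le\kappa R_0^2$,
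\[
 J_X(\beta-\tau Qs)-\min J_X\le J_X(\beta-\tau Qs)-\min F
 =(1-\tau)^2s^\top Bs+\|e-\tau As\|^2\le\varphi_a(R_*).
\]
As $\|\tau s\|\le R_*$, identity \eqref{eq:gap} gives \eqref{eq:certificate} as before.

For the converse, let $\bar a=a$ if $a\epsilon\le G$ and $\bar a=G/\epsilon$ otherwise. Then $\bar a\le a$ and $\min_\R\varphi_{\bar a}=\eta_*$. Take $W=I$, $\lambda=\kappa/2$, $\beta=0$, $Q=(1,0)^\top$ and
\[
 X=\begin{pmatrix}\sqrt\lambda&0\\-\bar a&z\end{pmatrix},\qquad
 y=-\begin{pmatrix}G/\sqrt\lambda\\\epsilon\end{pmatrix},\qquad z\in[\zeta,2\zeta],\quad\zeta>0.
\]
With the first row as signal, $B=\kappa$, $f=G$, $A=-\bar a$ and $e=\epsilon$. Expansion gives
\[
 J_X(-s,-t)=G^2/\kappa+\kappa(R_0-s)^2+(\epsilon+\bar as-zt)^2+\lambda t^2.
\]
On the retained line $t=0$, this is independent of $z$ and has minimum $G^2/\kappa+\eta_*$. At $s=R_0$ and $t=(\epsilon+\bar aR_0)/z$, it is at most $G^2/\kappa+\lambda\eta_0/\zeta^2$. By \eqref{eq:gap}, both errors are at least $\eta_*-\lambda\eta_0/\zeta^2$. Let $\zeta\to\infty$.
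\end{proof}

At $\epsilon=0$, the optimal constant is $\kappa/(\kappa+a^2)$ times Li's bound. This factor tends to one as $a\downarrow0$, which recovers the sharpness of Li's leading coefficient. For $\kappa=25/32$ and $a^2=\alpha^2/2$ it equals $800/(800+512\alpha^2)$, the limit in \citet[Corollary~3.3]{li}. The scaled family in that corollary is therefore asymptotically extremal at every fixed $\alpha$.

\subsection{Observed Anchors and Support Leakage}
Both of Li's extensions relax \eqref{eq:support}, and one statement covers them. Drop \eqref{eq:support}, fix an invertible matrix $T$ and a center $s_0\in\R^r$, and put
\[
 \beta_c=\beta-TQs_0,\qquad\theta(s,t)=\beta_c-T(Qs+Pt).
\]
As before, let $N$ be the nuisance loss and $F=J_X-N$. Define coefficients by the expansions
\begin{equation}\label{eq:expand}
\begin{aligned}
 F(\theta(s,t))&=F(\beta_c)-2f^\top s-2f_P^\top t+s^\top Bs+2t^\top Cs+t^\top Dt,\\
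 W_\cN^{1/2}(X_\cN\theta(s,t)-y_\cN)&=e-As-Zt,
\end{aligned}
\end{equation}
with $B,D$ symmetric. For $T=I$ and $s_0=0$, the quantities $B,f,A,e$ are the earlier ones. The penalty makes $D\succ0$. Put
\[
 k=D^{-1/2}f_P,\qquad L=D^{-1/2}C,\qquad\Sigma=B-L^\top L.
\]

\begin{proposition}[Deletion under inexact support]\label{prop:general}
Suppose that every table satisfies $\|f\|\le G$, $\|A\|\le a$, $\|e\|\le\epsilon$, $\|k\|\le m$, $\|L\|\le\ell$ and $\Sigma\succeq\kappa_1I$, with $\kappa_1>0$. Put
\[
 R_1=\frac{G+\ell m}{\kappa_1},\qquad
 \eta_1=(\epsilon+aR_1)^2+(m+\ell R_1)^2,\qquad
 R_2=R_1+\frac{a\epsilon+(am+\ell\epsilon)/2}{\kappa_1}.
\]
Then $E(\range(TQ))\le\eta_1$ and $d_{\eta_1}\le r$. If $\cB$ contains the ball $\|s\|\le R_1$, then
\[
 0\le H^*-\sup_{s\in\cB}\max_{X\in\cX}q_X(TQ(s_0+s))\le\eta_1.
\]
Moreover, the minimizer $\theta(s,t)$ of each $J_X$ has $\|s\|\le R_2$.
\end{proposition}

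Completing the square in $t$ turns the failure of support into additional nuisance rows, which are deleted with the others. Appendix~\ref{app:general} gives the proof. Appendix~\ref{app:cases} obtains Li's anchored and leakage results by substitution, including their bounds on the full optimizer.

\section{Related Work and Scope}\label{sec:related}
The setting, hypotheses and original certificates are due to \citet{li}, whose proof is the only earlier one we know. Our lower bound also borrows Li's device of sending the nuisance scale to infinity. Table~\ref{tab:compare} compares the arguments.

\begin{table}[ht]\centering\small
\caption{Three certificates under hypotheses \eqref{eq:support} and \eqref{eq:bounds}.}\label{tab:compare}
\begin{tabular}{llll}\toprule
Result&Comparison point&Radius&Error\\\midrule
Li, Theorem 3.1&Projected full optimizer&$R=(G+a\epsilon)/\kappa$&$(\epsilon+aR)^2$\\
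Theorem~\ref{thm:main}&Signal-only fit&$R_0=G/\kappa$&$(\epsilon+aR_0)^2$\\
Theorem~\ref{thm:sharp}&Shrunken signal-only fit&$R_*$&$\eta_*$ (optimal)\\\bottomrule
\end{tabular}
\end{table}

The ingredients of our proof are standard. Exact formulas for adding or deleting least-squares observations appear in \citet{plackett} and \citet{bingham}. Comparing regularized objectives with and without an example is the basic step in the stability analysis of \citet{bousquet}. That the signal-only fit lies in $\range Q$ is the linear case of the representer theorem \citep{scholkopf}, checked above by one gradient. No result from these papers is assumed. Our contribution is the use of that fit as the comparison point, and the constants that follow.

Optimality in Theorem~\ref{thm:sharp} concerns bounds depending only on $\kappa,G,a,\epsilon$. Li's finite-scale refinement also uses a bound on $\|Z\|$ and can be smaller. We do not revisit that refinement, the moment and spectral certificates, the search algorithm or the experiments.

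\section*{Impact Statement}
This paper simplifies and tightens an existing guarantee on a training objective. The guarantee depends on the validity of the supplied intervals and does not address performance on new data.

\appendix
\section{Deletion under Inexact Support}\label{app:general}
We prove Proposition~\ref{prop:general}. Fix $X$ and set
\[
 \tilde f=f-L^\top k,\qquad
 \tilde e=\begin{pmatrix}e\\k\end{pmatrix},\qquad
 \tilde A=\begin{pmatrix}A\\L\end{pmatrix},\qquad
 \tilde Z=\begin{pmatrix}Z\\D^{1/2}\end{pmatrix}.
\]
Expanding $\|k-Ls-D^{1/2}t\|^2$ and comparing with \eqref{eq:expand} gives
\begin{equation}\label{eq:normal}
 J_X(\theta(s,t))=\bigl[F(\beta_c)-\|k\|^2-2\tilde f^\top s+s^\top\Sigma s\bigr]
 +\|\tilde e-\tilde As-\tilde Zt\|^2.
\end{equation}

\paragraph{The certificate.}
The bracket is minimized at $s_1=\Sigma^{-1}\tilde f$, and $\|s_1\|\le R_1$. Its minimum is at most $\min J_X$, so
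\[
 J_X(\theta(s_1,0))-\min J_X\le\|e-As_1\|^2+\|k-Ls_1\|^2\le\eta_1.
\]
Apply \eqref{eq:gap} with $v=TQ(s_0+s_1)$ and take suprema as in Theorem~\ref{thm:main}.

\paragraph{The full optimizer.}
Let $(s,t)$ minimize \eqref{eq:normal}, with residual $\xi=\tilde e-\tilde As-\tilde Zt$. Stationarity gives $\Sigma s=\tilde f+\tilde A^\top\xi$ and $\tilde Z^\top\xi=0$. Hence
\[
 s^\top\Sigma s=\tilde f^\top s+\xi^\top(\tilde e-\xi).
\]
If the last term is nonpositive, then $\kappa_1\|s\|^2\le\|\tilde f\|\|s\|$ and $\|s\|\le R_1\le R_2$. Otherwise $\|\xi-\tilde e/2\|\le\|\tilde e\|/2\le(\epsilon+m)/2$. In that case write
\[
 \Sigma s=f+\tfrac12(A^\top e-L^\top k)+\tilde A^\top(\xi-\tilde e/2).
\]
Since $\|\tilde A\|\le a+\ell$,
\[
 \kappa_1\|s\|\le G+\tfrac12(a\epsilon+\ell m)+\tfrac12(a+\ell)(\epsilon+m)=\kappa_1R_2.
\]
This completes the proof.\qed

In the setting of Theorem~\ref{thm:main} we may take $m=\ell=0$ and $\kappa_1=\kappa$. Then $R_2=(G+a\epsilon)/\kappa$, so the optimizer bound used inside Li's proof is recovered too.

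\section{Anchor and Leakage Constants}\label{app:cases}
Throughout this appendix, $\|f\|\le G$, $\|A\|\le a$ and $\|e\|\le\epsilon$ in \eqref{eq:expand}. All hypotheses are uniform over $\cX$.

\subsection{Observed anchors}
Split the rows into $\cA,\cS,\cN$, where the rows in $\cA$ are fully observed. Put
\[
 K=T^\top(\lambda I+X_\cA^\top W_\cA X_\cA)T,\qquad
 h_c=T^\top[\lambda\beta_c+X_\cA^\top W_\cA(X_\cA\beta_c-y_\cA)].
\]
Here $f=Q^\top h_c+(X_\cS TQ)^\top W_\cS(X_\cS\beta_c-y_\cS)$.

\begin{corollary}[Anchored certificate]
Suppose $X_\cS TP=0$, $0\prec\mu I\preceq K\preceq\nu I$ and $\|P^\top h_c\|\le d$. With $c=(\nu-\mu)/2$, Proposition~\ref{prop:general} applies with
\[
 m=d/\sqrt\mu,\qquad\ell=c/\sqrt\mu,\qquad\kappa_1=\mu.
\]
\end{corollary}
\begin{proof}
The signal loss does not depend on $t$. Thus $f_P=P^\top h_c$ and $D=P^\top KP\succeq\mu I$, while $C=P^\top KQ=P^\top(K-\frac{\mu+\nu}{2}I)Q$ has norm at most $c$. This gives $m$ and $\ell$. The quadratic part of $F(\theta(s,t))$ is at least $\mu(\|s\|^2+\|t\|^2)$, and it equals $s^\top\Sigma s$ at $t=-D^{-1}Cs$. Hence $\Sigma\succeq\mu I$.
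\end{proof}

With these values,
\[
 \mu R_2=G+a\epsilon+\frac{cd}{\mu}+\frac{ad+c\epsilon}{2\sqrt\mu},
\]
so $R_2$ is exactly the radius $R_A$ of \citet[Corollary~3.2]{li}. The error stated there is $(\epsilon+aR_A+m+\ell R_A)^2\ge\eta_1$. Every conclusion of that corollary follows.

\subsection{Support leakage}
Take $T=I$ and $s_0=0$, with the rows split into $\cS,\cN$. Put
\[
 A_\cS=W_\cS^{1/2}X_\cS Q,\qquad Z_\cS=W_\cS^{1/2}X_\cS P,\qquad
 e_\cS=W_\cS^{1/2}(X_\cS\beta-y_\cS).
\]

\begin{corollary}[Leakage certificate]
Suppose $B\succeq\kappa I\succ0$, $\|P^\top\beta\|\le d$, $\|Z_\cS\|\le b$, $\|A_\cS\|\le\sigma$ and $\|e_\cS\|\le E_\cS$. With $\omega=b/\sqrt{\lambda+b^2}$, Proposition~\ref{prop:general} applies with
\[
 m=\omega E_\cS+\sqrt\lambda\,d,\qquad\ell=\omega\sigma,\qquad
 \kappa_1=(1-\omega^2)\kappa+\omega^2\lambda=\frac{\lambda(\kappa+b^2)}{\lambda+b^2}.
\]
\end{corollary}
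\begin{proof}
Now $D=\lambda I+Z_\cS^\top Z_\cS$, $C=Z_\cS^\top A_\cS$ and $f_P=Z_\cS^\top e_\cS+\lambda P^\top\beta$. The singular values of $D^{-1/2}Z_\cS^\top$ have the form $z/\sqrt{\lambda+z^2}$ with $0\le z\le b$, so its norm is at most $\omega$. Together with $\|D^{-1/2}\|\le\lambda^{-1/2}$, this gives $m$ and $\ell$. It also gives $L^\top L\preceq\omega^2A_\cS^\top A_\cS=\omega^2(B-\lambda I)$, whence $\Sigma\succeq(1-\omega^2)B+\omega^2\lambda I\succeq\kappa_1I$.
\end{proof}

With these values,
\[
 \kappa_1R_2=G+a\epsilon+\frac\omega2(aE_\cS+\sigma\epsilon)+\omega^2\sigma E_\cS
 +\Bigl(\frac{a\sqrt\lambda}{2}+\sigma\omega\sqrt\lambda\Bigr)d.
\]
The radius $R_{b,d}$ of \citet[Theorem~B.1]{li} is given by the same formula with $a\sqrt\lambda+\sigma b$ as the coefficient of $d$. Since $\omega\sqrt\lambda\le b$, we have $R_1\le R_2\le R_{b,d}$. The error stated there is $(\epsilon+aR_{b,d}+m+\ell R_{b,d})^2\ge\eta_1$. Every conclusion of that theorem follows.

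\end{document}
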